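\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\D}{\mathcal D}
\newcommand{\VC}{\operatorname{VCdim}}
\newcommand{\lev}{\operatorname{lev}}
\title{On the VC Dimension of Exact Decoding and Beam Search\\ in Autoregressive Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A logistic autoregressive generator with memory $d$ becomes a Boolean predictor once a decoder is chosen. The class of final tokens after $T\ge d^2$ steps is known to have VC dimension $\Theta(d^2)$ under greedy decoding. We ask what happens when the decoder searches. For exact decoding, which returns the most likely continuation, we prove that the VC dimension is $\Theta(d^2\min\{d,\log T\})$ for every $T$ above a fixed polynomial in $d$. In particular, it saturates at $\Theta(d^3)$. We then show that beam search does not interpolate between these two answers. Width two gives $\Theta(d^2+d\log T)$ up to doubly exponential horizons. Width three gives $\Theta(dT)$ at polynomial horizons, and $dT$ within a factor $O(\log T)$ up to exponential horizons. Thus, approximate search can require exponentially more examples to learn than both greedy and exact decoding.
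\end{abstract}

\section{Introduction}\label{sec:intro}

An autoregressive model assigns a probability to every continuation of a prompt, and a \emph{decoder} turns these probabilities into an answer. The greedy decoder always appends the more likely token. The exact decoder returns the most likely continuation as a whole. Beam search~\cite{lowerre} is the usual compromise: it keeps the $B$ best partial continuations, so it is greedy for $B=1$ and exact for $B=\infty$. In practice these decoders can behave very differently on the same model~\cite{stahlberg,meister}.

In the framework of Joshi et al.~\cite{joshi}, the answer is the last of $T$ generated tokens. The VC dimension of the resulting class of predictors determines how many prompt--answer pairs are needed to learn it~\cite{blumer}. Doron-Arad, Mehalel, and Mossel~\cite{dmm} studied this dimension for the \emph{logistic generator}. Given $w\in\mathbb R^d$, $b\in\mathbb R$, and a prompt $x=(Z_{1-d},\ldots,Z_0)\in\{0,1\}^d$, this generator draws
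\begin{equation}\label{eq:model}
\Pr(Z_t=1\mid Z_{1-d},\ldots,Z_{t-1})=\sigma\Bigl(b+\sum_{\ell=1}^d w_\ell Z_{t-\ell}\Bigr),
\qquad \sigma(u)=\frac1{1+e^{-u}}.
\end{equation}
We call the argument of $\sigma$ the \emph{score}. They proved that greedy decoding has VC dimension $\Theta(d^2)$ for $T\ge d^2$. They also proved that the majority decoder, which returns the more likely value of $Z_T$, has VC dimension $2^{\Omega(d)}$ at a doubly exponential horizon. Both theorems concern the same $d+1$ parameters, and only the decoder changes. This suggests a question: \emph{what is the statistical price of search, and does it increase with the amount of search?}

Formally, among continuations of $x$ of equal length, rank the more likely one higher. In a tie, rank higher the one that has a $1$ in the last position where they differ. \emph{Beam search of width} $B\in\{1,2,\ldots,\infty\}$ starts from the empty continuation. In each step it forms both one-token extensions of every string it holds, and keeps the $B$ highest ranked extensions, or all of them if there are at most $B$. Let $f^{B,T}_{w,b}(x)$ be the last token of the highest ranked string after $T$ steps, and let
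\[
\D^B_{d,T}=\{f^{B,T}_{w,b}:w\in\mathbb R^d,\ b\in\mathbb R\}.
\]
A set of prompts is \emph{shattered} if the class realizes all of its labelings, and $\VC$ is the largest size of such a set. We write $[m]=\{1,\ldots,m\}$, and $\log$ has base $2$.

\paragraph{Our results.}
Our first result determines the VC dimension of exact decoding.

\begin{theorem}\label{thm:exact}
There is a constant $C$ such that, for all sufficiently large $d$ and all $T\ge d^C$,
\[
\VC(\D^\infty_{d,T})=\Theta\bigl(d^2\min\{d,\log T\}\bigr).
\]
The upper bound holds for every $T\ge2$.
\end{theorem}

Exact decoding therefore costs a factor $\Theta(\log d)$ more than greedy decoding at polynomial horizons $T\ge d^C$. Its dimension is $\Theta(d^3)$ at every horizon $T\ge2^d$, including those at which the majority decoder has exponential dimension.

\paragraph{Beam search.}
One might expect every width to give a dimension between $d^2$ and $d^3$. This fails already at width three.

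\begin{theorem}\label{thm:beam}
There are constants $c,C>0$ such that, for all sufficiently large $d$, all $3\le B\le2^{cd}$, and all $d\le T\le2^{cd}$,
\[
c\,\frac{dT}{\log T}\le\VC(\D^B_{d,T})\le C\,dT.
\]
Moreover, for every fixed $\kappa$, if $3\le B\le d^\kappa$, $d\le T\le d^\kappa$, and $d$ is large in terms of $\kappa$, then $\VC(\D^B_{d,T})=\Theta_\kappa(dT)$.
\end{theorem}

Three is the least width with this behavior.

\begin{theorem}\label{thm:two}
There is a constant $c>0$ such that, for all sufficiently large $d$ and all $d^2\le T\le2^{2^{cd}}$, we have $\VC(\D^2_{d,T})=\Theta(d^2+d\log T)$.
\end{theorem}

The following table compares the decoders at a polynomial and at an exponential horizon.
\begin{center}
\begin{tabular}{lcccc}
\toprule
& $B=1$ \cite{dmm} & $B=2$ & $B=3$ & $B=\infty$\\
\midrule
$T=d^\kappa$, for fixed large $\kappa$ & $\Theta(d^2)$ & $\Theta(d^2)$ & $\Theta(d^{\kappa+1})$ & $\Theta(d^2\log d)$\\
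$T=\lfloor2^{cd}\rfloor$, for fixed small $c$ & $\Theta(d^2)$ & $\Theta(d^2)$ & $2^{\Theta(d)}$ & $\Theta(d^3)$\\
\bottomrule
\end{tabular}
\end{center}
In both rows the majority decoder has dimension $O(d^2)$; see Section~\ref{sec:count}. So beam search shatters exponentially many prompts at a singly exponential horizon, where majority decoding cannot.

As in the stochastic result of~\cite{dmm}, the weights are arbitrary reals and probabilities are compared exactly. High precision cannot be avoided, since shattering $N$ prompts requires $N/(d+1)$ bits per parameter. We do not close the factor $\log T$ in Theorem~\ref{thm:beam} at superpolynomial horizons, and our lower bound does not cover finite widths above $2^{cd}$.

\paragraph{Further related work.}
For an arbitrary class of deterministic generators of VC dimension $d$, the final-token class has dimension $O(dT)$~\cite{joshi}. Specially built classes attain essentially every growth rate in $T$ up to linear~\cite{hanneke}. By Theorem~\ref{thm:beam}, beam search brings the linear generator to the worst of these rates. Estimating the final-token \emph{probability} of~\eqref{eq:model} is a different problem, studied in~\cite{dmmstoch}. Our simulation uses the blocks, inhibitory weights, and shifted prompts of~\cite{dmm}, together with the placement of gates on a Sidon set due to Magen, Joshi, and Vardi~\cite{magen}. Reading labels from the digits of a weight is a standard device~\cite{bartlett}.

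Theorem~\ref{thm:exact} is closest to the theory of parametric shortest paths. If edge costs are linear in one parameter, a graph with $V$ vertices has $V^{O(\log V)}$ distinct shortest paths by a halving argument of Gusfield~\cite{gusfield}. Carstensen~\cite{carstensen} and Mulmuley and Shah~\cite{mulmuley} gave matching recursive constructions. Chillara, Gajjar, and Raja treat several parameters; see the discussion in~\cite{polyhedral}. Our upper bound adapts the halving argument, and Lemma~\ref{lem:ruler} is inspired by the recursive constructions. Those constructions choose the graph and its costs freely. Here the graph is fixed, all its costs come from one logistic unit, and the labels must appear in a single token. Elizalde and Woods~\cite{elizalde} count inference functions when log-weights are linear in the parameters. The log-probabilities of~\eqref{eq:model} are not linear, and our lower bounds use this.

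\subsection{Overview of the techniques}\label{sec:overview}

Call the negative log-probability of a token its \emph{cost}. For a small $\eta>0$, a score of order $\eta$ makes both tokens almost equally costly, which offers the decoder a choice. A score $\ln\eta+g$ practically forces the token $0$, at a cost of about $\eta e^g$. Since $g$ is a sum of weights, this small \emph{toll} is a product of parameters selected by the memory. We describe our constructions as programs that make choices and pay tolls, and we show that one logistic generator runs any such program with constant overhead.

\subsubsection*{Theorem~\ref{thm:exact}: exact decoding}

\paragraph{Shattering with cheapest runs.}
We store the labels in $m=\Theta(d)$ real numbers, each with $L\le m$ digits in base $2^m$. A digit minimizes a quadratic whose coefficients involve all earlier digits, but the memory holds only a constant number of digits. We therefore guess the digits repeatedly, in the order $1,2,1,3,1,2,1,\ldots$, and remember only the running sum of the guesses. Every guess of a digit lies between two guesses of each earlier digit, and the change in the running sum supplies the required product of the two digits. This takes fewer than $2^L$ guesses and shatters $m^2L$ prompts.

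\paragraph{Counting.}
Each doubling of the horizon multiplies the number of possible tables of optimal walks by $2^{O(d^2)}$, as long as the horizon is $2^{O(d)}$. Longer optimal walks repeat a single short cycle. Comparing them contributes only one more factor $2^{O(d^2)}$, however large $T$ is.

\subsubsection*{Theorems~\ref{thm:beam} and~\ref{thm:two}: beam search}

The difference between the costs of two strings in the beam is a real register that lies outside the $d$-bit memory. Tolls add to this register. With a third slot, pruning can report its sign to one of the strings without erasing it. This gives binary search on a stored number, at a constant number of rounds per digit. With only two slots, a string can leave its greedy path only when the beam consists of two siblings, and this erases the register.

\paragraph{Organization.}
Section~\ref{sec:programs} defines programs and gives the one for exact decoding. Section~\ref{sec:single} implements programs with one generator. Section~\ref{sec:count} proves the upper bound and Theorem~\ref{thm:exact}. Section~\ref{sec:beam} proves Theorems~\ref{thm:beam} and~\ref{thm:two}.

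\section{Shattering with Cheapest Runs}\label{sec:programs}

Let $\Sigma$ be a finite alphabet in which some symbols are \emph{accepting}. A \emph{program} with memory $n$ starts from an input $y=(y_{1-n},\ldots,y_0)\in\Sigma^n$ and writes one symbol $y_t$ in each round $t\ge1$. A function of the last $n$ symbols is \emph{additive} if it has the form $\sum_{\ell=1}^n u_\ell(y_{t-\ell})$ with $u_\ell:\Sigma\to\mathbb R$. The program has $q$ additive \emph{tests} $f_1,\ldots,f_q$ and $q$ additive \emph{toll functions} $g_1,\ldots,g_q$. In each round it computes $s=(\ind{f_j\ge0})_{j\in[q]}$, makes a \emph{choice} $z\in\{0,1\}$, writes $y_t=\delta(s,z)$, and pays
\begin{equation}\label{eq:price}
c(s,z)+\sum_{j=1}^q\tau_j(s)\,e^{g_j}.
\end{equation}
Here $\delta(s,z)\in\Sigma$, the \emph{prices} $c(s,z)\in[0,\infty]$, and the multipliers $\tau_j(s)\in[0,\infty)$ are fixed tables. A \emph{run} is a sequence of choices, and its cost is its total payment. The \emph{skeleton} of a program consists of all its data except the toll functions. In our constructions, only the toll functions depend on the labels. An input is \emph{idle} if, in round $1$, choice $0$ costs nothing and choice $1$ has infinite price.

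The \emph{search of width $B$} keeps, in each round, the $B$ cheapest finite-cost extensions of the runs it holds, or all of them if there are at most $B$. It \emph{returns $\lambda\in\{0,1\}$ after $R$ rounds} if the following hold.
\begin{enumerate}
\item[(i)] In each round, every discarded extension is strictly more expensive than every kept one.
\item[(ii)] Some run is kept after round $R$. Every cheapest such run ends in an accepting symbol if $\lambda=1$, and in a non-accepting symbol if $\lambda=0$.
\end{enumerate}

Symbols will be tuples of \emph{components}. The symbol at any fixed lag is revealed by $|\Sigma|$ tests. Hence, a program can keep a finite control state in its last symbol, and can copy a component from a fixed lag. Choice $1$ has infinite price unless we say that a run guesses or branches. A run \emph{stops} when both choices have infinite price.

We now encode the labels. Fix $m\ge2$ and $L\in[m]$, and put $M=2^m$. For labels $\lambda_{i,k,j}\in\{0,1\}$ with $i,j\in[m]$ and $k\in[L]$, define
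\begin{equation}\label{eq:theta}
\gamma_{i,k}=\sum_{j=1}^m2^{j-1}\lambda_{i,k,j},
\qquad
\theta_i=\sum_{k=1}^L\gamma_{i,k}M^{-k}+\tfrac12M^{-L}\in(0,1).
\end{equation}
Fix a row $i$ and write $\theta=\theta_i$ and $\gamma_k=\gamma_{i,k}$. A position $u\in[2^L-1]$ has \emph{level} $\lev(u)=k$ if it is an odd multiple of $2^{k-1}$. For guesses $a\in\{0,\ldots,M-1\}^{2^L-1}$, put $S_v=a_1+\cdots+a_v$ and $\psi_v=a_vS_v$. For $u$ of level $k$, define
\begin{equation}\label{eq:phi}
\phi_u(a)=M^{-k}\frac{a_u(a_u+1)}2-\theta a_u+\sum_{l=1}^{k-1}M^{-l}\bigl(\psi_{u+2^{l-1}}-\psi_{u-2^{l-1}}\bigr).
\end{equation}
The positions $u\pm2^{l-1}$ belong to $[2^L-1]$ and have level $l$. Finally, set
\[
H=16M^{L+3},\qquad \Phi(a)=\sum_u H^{L-\lev(u)}\phi_u(a).
\]

\begin{lemma}\label{lem:ruler}
The unique minimizer of $\Phi$ is $a^*_u=\gamma_{\lev(u)}$.
\end{lemma}
\begin{proof}
For $k\in[L]$, let
\[
\xi_k=M^k\Bigl(\theta-\sum_{l<k}\gamma_lM^{-l}\Bigr),
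\qquad Q_k(r)=\frac{r(r+1)}2-r\xi_k.
\]
By~\eqref{eq:theta}, we have $\frac12M^{k-L}\le\xi_k-\gamma_k\le1-\frac12M^{k-L}$. Since $Q_k(r+1)-Q_k(r)=r+1-\xi_k$, every integer $r\ne\gamma_k$ satisfies
\begin{equation}\label{eq:gap}
Q_k(r)-Q_k(\gamma_k)\ge\tfrac12M^{k-L}.
\end{equation}

Suppose that $u$ has level $k$ and that $a$ agrees with $a^*$ on all levels below $k$. For $l<k$,
\[
\psi_{u+2^{l-1}}-\psi_{u-2^{l-1}}=\gamma_l\sum_{u-2^{l-1}<v\le u+2^{l-1}}a_v.
\]
Every $v\ne u$ in this sum has level at most $l$, so $a_v=a^*_v$. Substituting into~\eqref{eq:phi} gives
\begin{equation}\label{eq:diff}
\phi_u(a)-\phi_u(a^*)=M^{-k}\bigl(Q_k(a_u)-Q_k(\gamma_k)\bigr).
\end{equation}

Now let $a\ne a^*$, and let $k$ be the least level on which they differ. By~\eqref{eq:diff}, the levels below $k$ contribute zero to $\Phi(a)-\Phi(a^*)$. By~\eqref{eq:gap} and~\eqref{eq:diff}, level $k$ contributes at least $\frac12H^{L-k}M^{-L}$. For all guesses we have $0\le\psi_v\le M^3$, and hence $|\phi_u|\le M/2+M+2M^2\le3M^2$. There are fewer than $M$ positions, so
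\[
\Phi(a)-\Phi(a^*)\ge H^{L-k}\bigl(\tfrac12M^{-L}-6M^3/H\bigr)>0.\qedhere
\]
\end{proof}

Next we show that $\Phi$ can be paid with memory $O(m)$, although its minimizer carries $mL$ bits.

\begin{lemma}\label{lem:exactprogram}
There is a constant $C_0$ with the following property. For all $m\ge2$ and $L\in[m]$, there are a skeleton with memory at most $C_0m$, whose $|\Sigma|$ and $q$ are absolute constants, and idle inputs $y^{i,k,j}$. For every labeling, some toll functions make the search of width $\infty$ on $y^{i,k,j}$ return $\lambda_{i,k,j}$ after $R$ rounds, for all $i,k,j$ and all $R\ge2^Lm^{C_0}$.
\end{lemma}
\begin{proof}
We first split $M^L\Phi$ into local terms. To a position $v$ of level $l$, assign the first two terms of $\phi_v$. Also assign to it the occurrences of $\psi_v$, which are in $\phi_{v-2^{l-1}}$ and $\phi_{v+2^{l-1}}$ when these positions exist. With their factors in $M^L\Phi$, these are at most four terms of the form
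\[
\pm U\,2^J\theta^{\epsilon}.
\]
The sign, the integer $0\le J=O(m^3)$, and the bit $\epsilon$ do not depend on the guesses. The integer $U\in[0,M^3]$ is one of $a_v(a_v+1)/2$, $a_v$, and $a_vS_v$. Replace each negative term by $(M^3-U)2^J\theta^\epsilon$. This adds a constant independent of $a$. By binary expansion, each term is now a sum of $O(m)$ amounts of the form $2^{J}\theta^\epsilon$ with $0\le J=O(m^3)$.

Consider a one-tape Turing machine with two special kinds of steps. A \emph{guess} step writes an arbitrary bit and does not move the head. A \emph{pay} step occurs only on the first work cell and costs $e^g$, where
\[
g=J\ln2+\sum_{i'=1}^m\chi_{i'}\ln\theta_{i'}.
\]
Here $J$ is a binary number and $\chi\in\{0,1\}^m$ is a vector, both at fixed places on the tape. By taking $\chi$ to be zero or the indicator of $i$, the machine pays $2^J$ or $2^J\theta_i$.

On input $(m,L,i,k,j)$, the machine loops over $v=1,\ldots,2^L-1$. It guesses $a_v$, updates $S_v$, and pays the terms assigned to $v$. When $v=2^{k-1}$, it saves the binary digit of $a_v$ of weight $2^{j-1}$. At the end it accepts if the saved digit is $1$. One fixed machine does this with $n=O(m)$ cells and $2^Lm^{O(1)}$ steps. Its total payment is $M^L\Phi(a)$ plus a constant. By Lemma~\ref{lem:ruler}, its cheapest computation is unique, and accepts exactly when $\lambda_{i,k,j}=1$.

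It remains to turn the machine into a program. Write a configuration as a word of length $n$, with the state attached to the scanned cell and with delimiters in the two end cells, which are never visited. The program has memory $n+1$ and writes successive configurations, repeating a halted one forever. The symbol $y_t$ is determined by $y_{t-n-1},y_{t-n},y_{t-n+1}$, and also by $z$ if $y_{t-n}$ carries a guess state. In that case both prices are zero. In all other rounds choice $0$ has price zero and choice $1$ has infinite price. Round $1$ copies a delimiter, so the input is idle.

The toll $e^g$ is charged when $y_{t-n}$ carries the pay state. At such a round every tape cell is at a fixed lag, so $g$ is additive. Finally, add a component that becomes $1$, and stays $1$, once the previous symbol carries the accepting state. The symbols in which it equals $1$ are accepting. Only $g$ depends on the labels.
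\end{proof}

\section{Implementing a Program with One Logistic Generator}\label{sec:single}

We now encode each round by a block of constantly many tokens.

\begin{lemma}\label{lem:simulation}
There is an integer $p=p(|\Sigma|,q)$ with the following property. Fix a skeleton with memory $n$, and integers $d\ge(n+1)p$ and $T\ge1$. There are an integer $R\ge T/p$ and a prompt $x(y)\in\{0,1\}^d$ for each idle input $y$ such that the following holds. For all toll functions and all $B$, some $w\in\mathbb R^d$ satisfies $f^{B,T}_{w,0}(x(y))=\lambda$ whenever the search of width $B$ on $y$ returns $\lambda$ after $R$ rounds.
\end{lemma}
\begin{proof}
\emph{Gates.}
A round is represented by the following binary gates, numbered $1,\ldots,K$ in this order:
\begin{itemize}
\item three \emph{markers}, equal to $1$;
\item the $q$ test bits, followed by an indicator $I_s$ for each possible value $s$ of the test vector;
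\item $q+1$ \emph{toll gates}, indexed by $0,\ldots,q$, whose intended value is $0$;
\item the \emph{choice gate} $z$;
\item an indicator for each value of $(s,z)$, followed by an indicator for each value of the symbol $y_t$;
\item the \emph{answer gate}, which indicates whether $y_t$ is accepting.
\end{itemize}
All gates other than the toll and choice gates are \emph{logic gates}. Each logic gate is a threshold function of earlier gates of its round and of the symbol indicators of the previous $n$ rounds. No gate reads an earlier copy of itself.

\emph{Positions and prompts.}
Set $\pi(a)=4^a$ for $a\in[K]$ and $p=4^{K+1}$. Gate $a$ of round $t$ is the token with index $(t-1)p+\pi(a)$. All other tokens have intended value $0$. Let $R$ be the least integer with $(R-1)p+\pi(K)\ge T$, and let $r_0=(R-1)p+\pi(K)-T$. Then $R\ge T/p$ and $0\le r_0<p$.

In rounds $1-n,\ldots,0$, set the markers to $1$ and let the symbol indicators spell $y$. Set all other tokens of index at most $0$ to zero. Give tokens $1,\ldots,r_0$ their intended values in round $1$ with choice $0$. Let $x(y)$ be the $d$ tokens ending at index $r_0$. This prompt does not depend on the toll functions, and the $T$-th generated token is the answer gate of round $R$.

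\emph{Scores.}
Fix the toll functions. Replace each infinite price by a number $\Lambda$ larger than the cost of every finite-cost run of at most $R$ rounds, on any input. Call a run \emph{forbidden} if it uses a replaced price. Let $\eta>0$ be small and put $G=2\ln(1/\eta)$. In the rest of the proof, implied constants may depend on everything except $\eta$.

Give each logic gate an affine score that is at least $G$ when its intended value is $1$, and at most $-G$ otherwise. This is possible because it has finitely many inputs. Put $g_0=0$ and $\tau_0(s)=(c(s,0)+c(s,1))/2$. Give toll gate $j$ and the choice gate the respective scores
\begin{equation}\label{eq:scores}
\ln\eta+g_j+\sum_s I_s\ln\bigl(\tau_j(s)+\eta\bigr),
\qquad
\eta\sum_s I_s\bigl(c(s,0)-c(s,1)\bigr).
\end{equation}
These are affine in the gates, since $g_j$ is linear in the symbol indicators. Write the constant term of each score as the coefficient of a marker of the previous round, different from the gate itself.

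\emph{Weights.}
Sums of at most three numbers $\pi(a)$ are smaller than $p$ and have no carries in base $4$. Therefore,
\begin{equation}\label{eq:sidon}
\text{a sum of at most three numbers $\pi(a)$, taken modulo $p$, determines its summands.}
\end{equation}
Let $\Delta$ be the set of residues $\pi(a)-\pi(a')$ modulo $p$, including $0$. If the score of gate $a$ has a coefficient on gate $a'\ne a$ from $h\ge0$ rounds earlier, assign that coefficient to $w_{hp+\pi(a)-\pi(a')}$. These indices lie in $[(n+1)p]$, and they are distinct by~\eqref{eq:sidon}. Let $W$ be $G$ plus the sum of the positive weights assigned so far. Set $w_\ell=-W$ for every $1\le\ell<p$ whose residue is outside $\Delta$. All remaining weights are zero.

Call a continuation of $x(y)$ \emph{legal} if all its tokens other than choice gates have their intended values.

\medskip\noindent
\textbf{Claim 1.} After a legal continuation, the score of the generator at a gate is the score assigned to that gate. At every other position it is at most $-G$.

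\noindent\emph{Proof.}
All ones in the history are at gates. Seen from a gate, their lags have residues in $\Delta$, so no weight $-W$ is applied. By~\eqref{eq:sidon}, each receives exactly its assigned coefficient, or zero if it has none.

Now let $r$ be the residue of a position that is not a gate. We show that $r-\pi(\mu)\notin\Delta$ for some marker $\mu\in\{1,2,3\}$. Otherwise, write $r\equiv\pi(\mu)+\pi(\alpha_\mu)-\pi(\beta_\mu)$ for each $\mu$. Since $r$ is not a gate position, $\beta_\mu\notin\{\mu,\alpha_\mu\}$. For $\mu\in\{2,3\}$, property~\eqref{eq:sidon} gives the equality of multisets
\[
\{1,\alpha_1,\beta_\mu\}=\{\mu,\alpha_\mu,\beta_1\}.
\]
Hence $\beta_1=\beta_\mu$, and then $\alpha_1=\mu$. This cannot hold for both $\mu=2$ and $\mu=3$. Thus, the most recent copy of some marker receives the weight $-W$, and the score is at most $-G$.\hfill$\blacksquare$

\medskip
By Claim 1 and~\eqref{eq:scores}, the intended token at toll gate $j$ has negative log-probability
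\[
\ln\bigl(1+\eta(\tau_j(s)+\eta)e^{g_j}\bigr)=\eta\,\tau_j(s)e^{g_j}+O(\eta^2).
\]
Since $-\ln\sigma(u)=\ln2-u/2+O(u^2)$, choice $z$ has negative log-probability
\[
\ln2+\eta\bigl(c(s,z)-\tau_0(s)\bigr)+O(\eta^2).
\]
Every other intended token contributes $O(\eta^2)$. Comparing with~\eqref{eq:price}, a legal continuation that ends at the choice gate or the answer gate of round $t$ has negative log-probability
\begin{equation}\label{eq:expansion}
C_t+\eta\cdot(\text{cost of its run})+O(\eta^2),
\end{equation}
where $C_t$ is the same for all runs on $y$. The part of round $1$ that lies in the prompt changes only $C_t$. If it includes the choice gate, it removes only forbidden runs, because $y$ is idle.

Call a legal continuation \emph{good} if its run is not forbidden.

\medskip\noindent
\textbf{Claim 2.} Suppose that the search on $y$ satisfies (i). For small enough $\eta$, the good strings in the beam correspond at every step to the runs kept by the search.

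\noindent\emph{Proof.}
A legal continuation of length at most $T$ has probability at least $2^{-R}(1-O(\eta))$. An illegal one has probability $O(\eta)$, because of its first unintended token. So legal strings outrank illegal ones.

We use induction on the step. At a token other than a choice gate, each legal string in the beam has exactly one legal extension. There are at most $B$ of these, so all of them are kept. At a choice gate, \eqref{eq:expansion} and the choice of $\Lambda$ show that the good extensions outrank all others. Among good extensions, a strictly cheaper run ranks higher. By (i), the beam and the search keep the same ones.\hfill$\blacksquare$

\medskip
There are finitely many inputs and runs, so one value of $\eta$ works for all of them. By Claim 2, condition (ii), and~\eqref{eq:expansion}, the highest ranked string at time $T$ is good and represents a cheapest kept run. Its last token is the answer gate, which equals $\lambda$.
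\end{proof}

\section{Counting Most Likely Continuations}\label{sec:count}

We bound the number of functions in $\D^\infty_{d,T}$, whose logarithm bounds the VC dimension. We use three known results.

\begin{fact}[Warren~\cite{warren}; see~\cite{goldberg}]\label{fact:warren}
Any $s\ge1$ real polynomials of degree at most $D\ge1$ in $k$ variables take at most $(8eDs)^k$ sign vectors in $\{-1,0,1\}^s$.
\end{fact}

\begin{fact}[Karpinski and Macintyre~\cite{karpinski}; see {\cite[Chapter 7]{anthony}}]\label{fact:km}
Let $F_1,\ldots,F_s$ be smooth functions on $\mathbb R^k$. Suppose that every set defined by at most $k$ equations of the form $F_j=\text{constant}$ has at most $N\ge1$ connected components. Then $(\ind{F_j\ge0})_{j\in[s]}$ takes at most $N(s+1)^k$ values.
\end{fact}

\begin{fact}[Khovanskii~\cite{khovanskii}; see {\cite[Section 3]{gabrielov}}]\label{fact:khovanskii}
Let $h_1,\ldots,h_r$ be analytic functions on $\mathbb R^k$. Suppose that every first partial derivative of $h_j$ is a polynomial of degree at most $\alpha$ in $h_1,\ldots,h_j$. Then the common zero set of any affine combinations of $h_1,\ldots,h_r$ has at most $2^{r^2}(2k(\alpha+1))^{k+r}$ connected components.
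\end{fact}

Use the variables $e^b,e^{w_1},\ldots,e^{w_d}$. From a memory state $v\in\{0,1\}^d$, the two tokens have probabilities $\mu_v/(1+\mu_v)$ and $1/(1+\mu_v)$, where $\mu_v$ is a monomial of degree at most $d+1$. The probability of a fixed continuation of length $t$ is therefore a ratio of two positive polynomials of degree at most $t(d+1)$. A \emph{comparison} asks for the sign of the difference of two such probabilities. By Fact~\ref{fact:warren}, any $s$ fixed comparisons between continuations of length at most $t$ have at most
\begin{equation}\label{eq:outcomes}
\bigl(16e\,st(d+1)\bigr)^{d+1}
\end{equation}
joint outcomes as $(w,b)$ varies.

The same fact gives the bound on the majority decoder quoted in the introduction. Multiplying $\Pr(Z_T=1\mid x)-1/2$ by $\prod_v(1+\mu_v)^T$ gives a polynomial of degree at most $2^dT(d+1)$. There are $2^d$ prompts, so that decoder has dimension $O(d^2+d\log T)$.

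View continuations as walks on the $V=2^d$ memory states. The \emph{cost} of an edge is its negative log-probability. The next lemma is a standard exchange argument from max-plus algebra; compare~\cite{hartmann}.

\begin{lemma}\label{lem:cycle}
Suppose that $T\ge V$ and that some walk of length $T$ leads from $x$ to $y$. Then some cheapest such walk has the form $W_1C^rW_2$, where $C$ is a cycle of length at most $V$, $r\ge0$, and $W_1,W_2$ have length less than $V^2$.
\end{lemma}
\begin{proof}
Take a cheapest walk and let $S$ be its set of vertices. Let $C$ be a simple cycle inside $S$ of least mean cost, and let $c$ be its length. Split the walk at a vertex of $C$ to write it as $W_1C^0W_2$.

If $W_1$ or $W_2$ has length at least $V^2$, it contains $c$ consecutive pieces of length $V$. Each piece contains a nonempty closed subwalk. Among any $c$ integers, some nonempty subfamily has sum divisible by $c$. Delete the corresponding closed subwalks, and restore the length by adding copies of $C$ in the middle. A closed walk inside $S$ decomposes into simple cycles, so its mean cost is at least that of $C$. Hence, the total cost does not increase. Repeat until both $W_1$ and $W_2$ are short.
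\end{proof}

\begin{lemma}\label{lem:count}
For all $T\ge2$, we have $\log|\D^\infty_{d,T}|=O(d^2\min\{d,\log T\})$.
\end{lemma}
\begin{proof}
We define a table of cheapest walks $A_t(x,y)$, leaving an entry undefined when no walk of length $t$ leads from $x$ to $y$. The entries of $A_0$ are the empty walks, and those of $A_1$ are the edges. For $t\ge2$, let $A_t(x,y)$ be the cheapest concatenation
\[
A_{\lfloor t/2\rfloor}(x,v)\,A_{\lceil t/2\rceil}(v,y),
\]
with ties broken by a fixed order on $v$. By induction, it is a cheapest walk of length $t$ from $x$ to $y$.

Put $T'=\min\{T,V^2\}$. Once the tables of length at most $2^j$ are fixed, those of length at most $2^{j+1}$ are determined by at most $2^jV^4$ fixed comparisons. For $2^j\le V^2$, these have $2^{O(d^2)}$ joint outcomes by~\eqref{eq:outcomes}. Hence, the family $(A_t)_{t\le T'}$ takes
\begin{equation}\label{eq:tables}
2^{O(d^2\log T')}
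\end{equation}
values as $(w,b)$ varies. We show that each value is compatible with $2^{O(d^2)}$ functions, which proves the lemma. By the tie rule, the output on $x$ is $1$ exactly when some cheapest walk of length $T$ from $x$ ends with the token $1$.

If $T\le V^2$, all outputs are determined by at most $V^3$ comparisons between entries of $A_T$, and~\eqref{eq:outcomes} applies.

Suppose that $T>V^2$. By Lemma~\ref{lem:cycle}, for all $x,y$ the minimum cost is attained by a \emph{candidate}
\[
A_{t_1}(x,v)\,A_c(v,v)^r\,A_{t_2}(v,y),
\qquad t_1,t_2<V^2,\quad 1\le c\le V,\quad t_1+rc+t_2=T.
\]
There are at most $V^8$ candidates in total. For each ordered pair of them, let $F$ be the difference of their costs, as a function of $(w,b)\in\mathbb R^k$ with $k=d+1$. The outputs are determined by the at most $V^{16}$ bits $\ind{F\ge0}$.

Each $F$ is a linear combination of at most twelve functions $\ln Q$, where $Q$ is a positive polynomial of degree at most $D=kV^2$ in $e^b,e^{w_1},\ldots,e^{w_d}$. The repetition counts $r$ appear only in the coefficients of this combination. Given at most $k$ of the functions $F$, list the $k$ exponentials, followed by $1/Q$ and $\ln Q$ for every $Q$ involved. This list has at most $25k$ members and satisfies the hypothesis of Fact~\ref{fact:khovanskii} with $\alpha=D+2$. Thus, Fact~\ref{fact:km} applies with
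\[
N=2^{625k^2}\bigl(2k(D+3)\bigr)^{26k}=2^{O(d^2)}.
\]
The bits take at most $N(V^{16}+1)^k=2^{O(d^2)}$ joint values, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The upper bound follows from Lemma~\ref{lem:count}. For the lower bound, let $p$ be the constant that Lemma~\ref{lem:simulation} gives for the skeletons of Lemma~\ref{lem:exactprogram}. Let $m$ be the largest integer with $(C_0m+1)p\le d$, and set
\[
L=\min\{m,\lfloor\tfrac12\log T\rfloor\}.
\]
For large $d$ and $T\ge d^{2C_0+2}$, we have $2^Lm^{C_0}\le\sqrt T\,d^{C_0}\le T/p$. By Lemmas~\ref{lem:exactprogram} and~\ref{lem:simulation}, every labeling has a weight vector $w$ with
\[
f^{\infty,T}_{w,0}\bigl(x(y^{i,k,j})\bigr)=\lambda_{i,k,j}\qquad(i,j\in[m],\ k\in[L]).
\]
The prompts do not depend on the labeling. They are distinct, since any two can receive different labels. Therefore, $\VC(\D^\infty_{d,T})\ge m^2L=\Omega(d^2\min\{d,\log T\})$.
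\end{proof}

\section{Digit Extraction by Pruning}\label{sec:beam}

We turn to finite widths. Let $m\ge8$ be a multiple of $4$. For labels $\lambda_{i,j}$ with $i\in[m]$ and $j\in[N]$, now set
\begin{equation}\label{eq:beamtheta}
\theta_i=\sum_{j=1}^N\lambda_{i,j}2^{-j}+2^{-N-1}\in(0,1).
\end{equation}
The programs in this section have memory $3m$. An input specifies a row $i$ and a target column $j^*\in[N]$. One component of its last $m$ symbols holds the indicator vector $\chi$ of $i$. In any one prescribed round up to $m+2$, the entries of $\chi$ are at known lags. So in that round a run can pay $\theta_i$ through the toll function $g_1=\sum_{i'}\chi_{i'}\ln\theta_{i'}$. A mark on $y_0$ lets a test recognize any such round.

To pay the amounts $2^{-j}$, we need to know $j$. An \emph{$N$-clock} is a group of components that evolves identically in all runs on a given input, and singles out rounds $m+3=t_1<\cdots<t_{N+1}$ at least four apart. We require that the tests recognize these rounds. We also require two additive functions whose values in round $t_j$ are $j$ and $j^*$, for every $j\in[N+1]$. Clocks are constructed in Section~\ref{sec:clock}.

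\begin{lemma}\label{lem:beam}
Let $3\le B\le2^m$. Every $N$-clock extends to a skeleton with idle inputs $y^{i,j^*}$, whose $|\Sigma|$ and $q$ are bounded in terms of those of the clock, with the following property. For every labeling, some toll functions make the search of width $B$ on $y^{i,j^*}$ return $\lambda_{i,j^*}$ after $R$ rounds, for all $i,j^*$ and all $R\ge t_{N+1}$.
\end{lemma}
\begin{proof}
\emph{Filling the beam.}
Round $1$ is idle. In rounds $2,\ldots,m+1$, the program guesses, at price zero, the binary digits of a number in $\{0,\ldots,B-2\}$, most significant first. It reads the digits of $B-2$ from the input at lag $m+1$. It remembers whether the guessed prefix is zero and whether it equals the prefix of $B-2$. In the latter case, guessing $1$ where $B-2$ has a $0$ has infinite price. The number of finite-cost runs never exceeds $B-1$, and it ends at $B-1$.

The run that guessed $0$ is the \emph{reference}, and the run that guessed $B-2$ is the \emph{worker}. The other $B-3$ runs are \emph{fillers}, which never pay or branch. In round $m+2$ the worker pays $\theta_i$. It also keeps one bit, its \emph{record}, initially $1$.

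\emph{Stages.}
For $j\le j^*$, stage $j$ consists of the four rounds starting at $t_j$. The clock provides a toll function $g_2$ with $e^{g_2}=2^{-j}$ in round $t_j$. The reference creates runs called \emph{decoys}, each of which stops in the round after its creation. The four rounds are as follows, and all unmentioned payments are zero.
\begin{enumerate}
\item The reference pays $2^{-j}$. The worker pays $2\cdot2^{-j}$ if its record is $0$.
\item The reference branches into itself at price $0$ and a decoy at price $1$. The worker branches into $W_1$, with record $1$, at price $0$, and $W_0$, with record $0$, at price $1$.
\item The reference branches into itself and a new decoy, both at price $0$. The run $W_1$ pays $2$.
\item The reference pays $2$, and the run $W_0$ pays $1$. A surviving $W_0$ or $W_1$ becomes the worker.
\end{enumerate}

Define
\[
\rho_j=\theta_i-\sum_{r<j}\lambda_{i,r}2^{-r}-2^{-j}\qquad(j\in[N]).
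\]
By~\eqref{eq:beamtheta}, we have $0<|\rho_j|<2^{-j}$, and $\rho_j>0$ exactly when $\lambda_{i,j}=1$. We prove the following by induction. After stage $j$, the search holds exactly the fillers, the reference, and one worker. The worker has record $\lambda_{i,j}$, and its cost minus that of the reference is $\rho_j$.

After the first round of stage $j$, the cost difference is $\rho_j$. For $j=1$ it is $\theta_i-1/2$, and for $j>1$ this follows from
\[
\rho_j=\rho_{j-1}+2(1-\lambda_{i,j-1})2^{-j}-2^{-j}.
\]
Let $A\ge0$ be the cost of the reference at this point. The fillers have cost $0$. In the second round, the other four candidates compete for three slots, with costs
\[
\text{reference: }A,\qquad W_1:\ A+\rho_j,\qquad \text{decoy: }A+1,\qquad W_0:\ A+\rho_j+1.
\]

\emph{Case $\rho_j>0$.} The run $W_0$ is strictly the most expensive and is discarded. In the third round, the candidates other than fillers are the reference, the new decoy, and $W_1$. All are kept.

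\emph{Case $\rho_j<0$.} The decoy is strictly the most expensive and is discarded. In the third round, the candidates other than fillers have costs
\[
\text{reference: }A,\qquad \text{new decoy: }A,\qquad W_0:\ A+\rho_j+1,\qquad W_1:\ A+\rho_j+2.
\]
Now $W_1$ is strictly the most expensive and is discarded.

In both cases, exactly $W_{\lambda_{i,j}}$ survives. After the fourth round it has cost $A+\rho_j+2$, the reference has cost $A+2$, and the decoy has stopped. This completes the induction and verifies condition (i).

In round $t_{j^*+1}$, which a test recognizes by $j>j^*$, all runs except the worker stop. From then on the worker writes accepting symbols if its record is $1$, and non-accepting symbols otherwise. Thus, the search returns $\lambda_{i,j^*}$.
\end{proof}

\subsection{Choosing the Clock}\label{sec:clock}

A number that circulates in the memory has its binary digits at fixed lags only once per period. This is the source of the factor $\log T$. A number written in unary can be read in every round, which removes the factor when $N$ is polynomial in $m$.

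\begin{lemma}\label{lem:clock}
\begin{enumerate}
\item[(a)] If $4\le h\le m$ and $N<2^h$, there is an $N$-clock with $t_{N+1}=m+3+hN$. Its alphabet size and number of tests are absolute constants.
\item[(b)] If $N<m^\nu$ for an integer $\nu$, there is an $N$-clock with $t_{N+1}\le m+3+8N$. Its alphabet size and number of tests depend only on $\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Divide the rounds into periods of length $h$, one of which starts at round $m+3$. Three components are copied from lag $h$. The first marks the last round of each period. The second holds the binary digits of $j^*$. The third holds a binary counter, initially zero. From round $m+3$ on, the counter is incremented as it is copied, least significant digit first, with the carry kept in the previous symbol. Let $t_j=m+3+(j-1)h$. In round $t_j$, the last $h$ symbols hold the digits of $j-1$ and of $j^*$ at fixed lags, so $j$ and $j^*$ are additive.

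(b) Use periods of length $m$, again with a mark in their last round. Starting at round $m+3$, periods are alternately \emph{working} and \emph{resting}. The rounds $t_j$ are rounds $1,5,\ldots,m-3$ of the working periods. They are recognized by a counter modulo $4$ in the control state, and $t_j\le m+3+8(j-1)$.

We store the number of completed working periods as $\nu$ digits in base $m+1$. Each digit has its own component, copied from lag $m$, and equals the number of ones of that component in a period. At the start of a resting period, $\nu$ tests find the lowest digit smaller than $m$. During that period, the program changes the first $0$ of this digit to $1$ and clears all lower digits. Another $\nu$ components hold $j^*$ in the same way and never change.

Copying from lag $m$ preserves the number of ones among the last $m$ symbols. Hence, in every round of a working period, each digit is given by the same additive function. The position within the period is additive too, because it is the lag of the unique mark among the last $m$ symbols. Both $j$ and $j^*$ are affine combinations of these quantities.
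\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:beam}]
For every width, the decoder is determined by all comparisons between continuations of a common prompt and a common length at most $T$. There are at most $2^d4^{T+1}$ of these. By~\eqref{eq:outcomes}, $\log|\D^B_{d,T}|=O(d(d+T))=O(dT)$ for $T\ge d$.

For the lower bound, combine Lemma~\ref{lem:beam} with Lemma~\ref{lem:clock}(a), and let $p$ be the resulting constant in Lemma~\ref{lem:simulation}. Let $m$ be the largest multiple of $4$ with $(3m+1)p\le d$, and set
\[
h=\lceil\log T\rceil,\qquad N=\left\lfloor\frac{T}{2ph}\right\rfloor.
\]
For small $c$ and large $d$, we have $B\le2^m$, $4\le h\le m$, and $1\le N<2^h$. Also $m+3\le d/(2p)\le T/(2p)$, so $t_{N+1}\le T/p$. By Lemma~\ref{lem:simulation}, the class $\D^B_{d,T}$ realizes every labeling of the prompts $x(y^{i,j^*})$. Their number is $mN=\Omega(dT/\log T)$.

If $B,T\le d^\kappa$, use Lemma~\ref{lem:clock}(b) with $\nu=\lceil\kappa\rceil+1$. Now $p$ depends on $\kappa$. Choose $m$ as before and set $N=\lfloor T/(16p)\rfloor$. For large $d$, we have $B\le2^m$, $N<m^\nu$, and $t_{N+1}\le T/p$. Thus, $mN=\Omega_\kappa(dT)$ prompts are shattered.
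\end{proof}

\subsection{Width Two}\label{sec:two}

With two slots, the difference of the costs cannot be read repeatedly. It can still be measured once, by counting how many equal tolls exhaust it.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
\emph{Upper bound.}
By~\eqref{eq:outcomes}, there are $2^{O(d^2)}$ possible greedy rules. Fix one. We claim that after every step, the two strings in the beam are greedy continuations of $u0$ and $u1$ for some string $u$. This holds after the first step. In a later step, the new beam may consist of the two extensions of one string, in which case the claim is immediate. Otherwise it contains one extension of each string. That extension outranks its sibling, so it is the greedy one.

Comparisons between the four candidates of the next step do not depend on the common prefix $u$, except through the last $d$ tokens of $xu$. Given the greedy rule, they are specified by these $d$ tokens and the number of steps since $u$. Hence, at most $6\cdot2^dT$ fixed comparisons determine the decoder on all prompts. By~\eqref{eq:outcomes}, $\log|\D^2_{d,T}|=O(d^2+d\log T)$.

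\emph{Lower bound $\Omega(d^2)$.}
By~\cite[Theorem 1]{dmm}, for $T\ge d^2$ the final tokens of the recurrences $z_t=\ind{\sum_\ell w_\ell z_{t-\ell}\ge1}$ shatter at least $d^2/3024^2$ prompts. Given such a recurrence, lower its threshold slightly so that no score is zero. Then scale the parameters until the greedy continuation of every prompt has probability above $1/2$. Each prefix of this continuation is the most likely string of its length, so beam search of any width returns it.

\emph{Lower bound $\Omega(d\log T)$.}
We may assume $T\ge2^d$. Use the encoding~\eqref{eq:beamtheta} with $N=\lfloor\frac12\log T\rfloor$. The program below has constant $|\Sigma|$ and $q$, and we choose $m=\Theta(d)$ as in the proof of Theorem~\ref{thm:beam}. For small $c$, we have $N<2^m$.

The binary digits of $j^*$ and a period mark are copied from lag $m$. Rounds $4,4+m,4+2m,\ldots$ are \emph{active}. In these rounds the digits are at fixed lags, so a toll function provides the amount $2^{-j^*}$. Round $1$ is idle. In round $2$, the program branches into a \emph{watcher} at price $0$ and a \emph{timer} at price $1$. In round $3$, the watcher pays $\theta_i$.

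In the $r$-th active round, the timer pays $2+2^{-j^*}$. The watcher branches into itself at price $2$ and a \emph{reporter} at price $3$. The reporter never pays again, and it accepts exactly when $r-1$ is odd. As long as the timer survives, the three candidates in this round have costs
\[
\text{watcher: }2r+\theta_i,\qquad
\text{timer: }2r+1+r2^{-j^*},\qquad
\text{reporter: }2r+1+\theta_i.
\]
The watcher is the cheapest, and $2^{j^*}\theta_i$ is not an integer. Hence, the reporter is discarded for $r<r^*:=\lfloor2^{j^*}\theta_i\rfloor+1$, and the timer is discarded for $r=r^*$. In every later active round, the reporter from round $r^*$ is strictly cheaper than the watcher, which is strictly cheaper than the new reporter. The search therefore returns
\[
(r^*-1)\bmod2=\lambda_{i,j^*}
\]
after any number $R\ge4+2^Nm$ of rounds. For large $d$, we have $4+2^Nm\le T/p$. By Lemma~\ref{lem:simulation}, the class $\D^2_{d,T}$ shatters $mN=\Omega(d\log T)$ prompts.
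\end{proof}

\end{document}
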